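# Transferring a policy without the pessimism of bisimulation: a quasi-polynomial approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bisimulation distances certify policy transfer, but they can be large when a perfect transfer exists. We consider one fixed policy in a known finite source MDP, and a known finite target with $N$ states. The loss of a transfer is its largest shortfall over all Lipschitz utilities of the normalized discounted reward stream. We compute a target policy and a number $\hat d$ such that the loss is at most $\hat d+\varepsilon$. For fixed $\varepsilon$, the time is quasi-polynomial in the model sizes and the horizon. The number $\hat d$ is zero whenever a lossless transfer exists, and it never exceeds the cost of the best online coupling of the two systems. No mixing assumption is needed. Time polynomial in the sizes, the horizon and $1/\varepsilon$ is impossible unless P = PSPACE, even for a two-state source. If the source mixes in $\tau$ steps, we also show that options of length $k$ bring an optimistic bisimulation distance within $O(\sqrt{\tau\log(2N)/k})$ of the least possible loss.

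**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Keywords:** Markov Decision Processes, Bisimulation, Policy transfer, Optimal transport

## 1. MAIN RESULTS

An agent that has solved one Markov Decision Process (MDP) would like to reproduce its behavior in another, and to know in advance how well this will work. Castro & Precup (2010) proposed four such transfer methods, built on the bisimulation metrics of Ferns, Panangaden & Precup (2004). Three have guarantees but are pessimistic. The fourth, optimistic method performed best, especially with options, but came with no guarantee. We ask whether an efficient method can keep a guarantee and still recognize every pair of systems between which transfer is lossless.

Let $M_1$ and $M_2$ be finite MDPs with rewards in $[0,1]$, start states $s_0$ and $t_0$, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. They have $n$ and $N$ states, and their action sets may differ. Algorithms receive both models as tables of rationals. Like the optimistic method, we fix a source policy $\pi:S_1\to A_1$. It induces a Markov chain $P(s,\cdot)=P_1(s,\pi(s))$ with rewards $r(s)=R_1(s,\pi(s))$. Let $p$ be the law of its reward stream. A target policy $\sigma$ may use randomness and memory, and $q^\sigma$ denotes the law of its reward stream.

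We compare streams by
$$\rho(x,y)=\sum_{i\ge0}w_i\,|x_i-y_i|,\qquad w_i=(1-\gamma)\gamma^i ,$$
and define
$$\mathrm{Loss}(\sigma)=\sup_u\big(\mathbb E_p\,u-\mathbb E_{q^\sigma}u\big),\qquad \Delta=\inf_\sigma \mathrm{Loss}(\sigma),$$
where $u$ ranges over the functions that are 1-Lipschitz for $\rho$. These include the normalized return, its 1-Lipschitz risk-sensitive utilities, and utilities that depend on when rewards arrive. By duality, $\mathrm{Loss}(\sigma)$ is the Kantorovich distance $W_\rho(p,q^\sigma)$. If only the known expected return mattered, one could simply solve $M_2$. The purpose of a behavioral distance is to protect all these utilities at once.

Earlier work leaves a wide gap. Bisimulation bounds, including the recent ones of Tao, Xu & You (2025), are tractable but pessimistic. For Markov chains they are transport costs over bicausal couplings only (Calo et al., 2024). At the other extreme, it is undecidable whether a labelled MDP can exactly reproduce the trace law of a Markov chain (Fijalkow, Kiefer & Shirmohammadi, 2020). Minimizing the undiscounted bisimilarity distance over general strategies is also undecidable (Kiefer & Tang, 2024). One can approximate $\Delta$ by unrolling both systems, at a cost exponential in $H$. We know of no earlier subexponential method that finds a nearly lossless policy whenever a lossless one exists.

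**Bisimulation and emulation:** An *emulator* is an agent in $M_2$ that also writes down a fictitious source stream. At step $i$ it chooses an action $b_i$, observes $t_{i+1}$, and writes a number $x_i$. It may use unlimited memory and private randomness, but the stream $(x_i)$ must have law $p$. Its cost is $\mathbb E\sum_i w_i|x_i-R_2(t_i,b_i)|$. Let $\delta$ be the infimum of this cost. It is a controlled version of causal transport (Backhoff et al., 2017).

With primitive actions, the bisimulation, lax, pessimistic and optimistic distances of Castro & Precup all satisfy
$$d(s,t)\ \ge\ \min_b\Big\{|r(s)-R_2(t,b)|+\gamma\, W_d\big(P(s,\cdot),P_2(t,b)\big)\Big\}.\tag{1}$$

PROPOSITION 1.1. *We have $\Delta\le\delta$, and $\delta=0$ if and only if $\Delta=0$. Every function $d\ge0$ satisfying (1) has $\delta\le(1-\gamma)\,d(s_0,t_0)$.*

The last inequality can be very loose. Let the *coin source* be the two-state chain that pays 0 at time 0 and independent fair bits afterwards. Let the target be the same process, except that from time 2 onwards each bit is drawn and stored one step before it is paid. Then $\delta=0$, while all four normalized distances equal $\gamma^2/2$.

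**Sketching algorithm:** A good emulator may have to remember its entire history. Our main result shows that, up to $\varepsilon$, its guarantee can be matched by a policy that keeps only a short summary of the past at each time scale. Put $\Lambda=\log(2nNH/\varepsilon)$.

THEOREM 1.2. *Given $M_1$, $\pi$, $M_2$ and $\varepsilon\in(0,1)$, one can compute a number $\hat d$ and a target policy $\hat\sigma$ such that*
$$\mathrm{Loss}(\hat\sigma)\le \hat d+\varepsilon\qquad\text{and}\qquad 0\le\hat d\le\delta .$$
*The running time is $\exp(O(\Lambda^{10}/\varepsilon^4))$ times a polynomial in the input length. The policy is a randomized controller whose internal state has $O(\Lambda^{10}/\varepsilon^4)$ bits.*

Thus $\hat d$ is at most each of the four normalized distances, and it vanishes whenever any policy transfers losslessly. Nothing is assumed about mixing, or about whether rewards reveal states.

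The proof draws on Ornstein's (1974) principle that local statistics and entropy can determine a process in transport distance, and on Marton's (1996) inequality. It also uses the bounded information between the past and future of a hidden Markov model, which Sharan et al. (2018) exploited for prediction. Decomposing a law into concentrated pieces is central to Austin (2018). The new ingredient is a recursive sketch that performs such a decomposition at all time scales and can be maintained online.

**Hardness:** The dependence on $\varepsilon$ cannot be made polynomial, and Lipschitz utilities cannot be replaced by all bounded ones, under standard complexity assumptions.

THEOREM 1.3. *Fix the coin source, and consider targets with two actions and rewards in $\{0,1\}$. It is PSPACE-hard to distinguish $\delta=0$ from either of the following alternatives:*

*(a) $\Delta\ge\varepsilon$, where $H$ and $1/\varepsilon$ are given in unary;*

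*(b) under every policy, the law of the first $T$ rewards is at total variation distance at least $1-2^{-m}$ from that of the source, where $T$ and $m$ are given in unary.*

Running the algorithm of Theorem 1.2 with accuracy $\varepsilon/2$ decides (a). Its guarantees therefore cannot be met in time polynomial in the input length, $H$ and $1/\varepsilon$, unless P = PSPACE.

**Temporal abstraction:** Our last result quantifies how options (Sutton, Precup & Singh, 1999) reduce pessimism. A *$k$-step option* is a randomized, history-dependent target policy run for $k$ steps. The optimistic distance with such options is the fixed point of
$$d_k(s,t)=\min\ \mathbb E\Big[\sum_{i<k}w_i|x_i-y_i|+\gamma^k d_k(s_k,t_k)\Big].$$
The minimum is over options started at $t$, and over couplings of the resulting path with the $k$-step source path from $s$. Here $x$ and $y$ are the rewards along the two paths. Say that the source *mixes in $\tau$ steps* if any two rows of $P^\tau$ are within total variation distance $1/2$.

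THEOREM 1.4. *If the source mixes in $\tau$ steps, then for every target, $\gamma$ and $k$,*
$$\Delta\ \le\ d_k(s_0,t_0)\ \le\ \Delta+3\sqrt{\frac{\tau\ln N}{2k}}+\frac{2\tau}{k}.$$
*A policy of loss at most $\Delta+\varepsilon$ can then be computed in time $(2N)^{O(\tau\varepsilon^{-2}\log(2/\varepsilon))}$ times a polynomial in the input length.*

*Conversely, there are constants $c,C>0$ with the following property. Whenever $N\ge2$ and $C\tau\ln N\le k\le N^{1/4}$, some source mixing in $\tau$ steps, some target with at most $N$ states and some $\gamma$ have $\Delta=0$ and $d_k(s_0,t_0)\ge c\sqrt{\tau\ln N/k}$.*

So options of logarithmic length suffice for a rapidly mixing source. For a slowly mixing source, options of length $N^{1/4}$ can leave a constant gap, which Theorem 1.2 closes.

## 2. PROOFS

### 2.1 Proof of Proposition 1.1

An emulator supplies a target policy and a coupling of its stream with $p$, so $\Delta\le\delta$.

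The achievable laws of target trajectories are defined by linear constraints on cylinder probabilities, so they form a compact set. If $\Delta=0$, some policy therefore has $q^\sigma=p$. By writing down its own rewards it becomes an emulator of cost zero.

Given $d$ satisfying (1), let the emulator keep a fictitious source state $s$. In state $t$ it plays a minimizing action $b$ and writes $r(s)$. After seeing $t'$, it draws $s'$ from the optimal coupling in (1), conditioned on $t'$. The fictitious states follow $P$. Iterating (1) bounds the cost by $(1-\gamma)d(s_0,t_0)$. ∎

### 2.2 Proof of Theorem 1.2

We write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both in nats. We use Marton's inequality in the following form (Boucheron, Lugosi & Massart, 2013, Chapter 8). If $\Pi$ is a product measure on a finite product space and $Q$ is any law on that space, there is a coupling $(Z,Z')$ of $Q$ and $\Pi$ with
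$$\sum_c \Pr(Z_c\ne Z'_c)^2\le\tfrac12\,\mathrm{KL}(Q\,\|\,\Pi).\tag{2}$$

**The time tree:** Put
$$T_0=\lceil H\ln(2/\varepsilon)\rceil,\qquad K=\ln(nN),\qquad B=2+\big\lceil 16\,\varepsilon^{-2}K\ln(6/\varepsilon)(\log_2T_0)^2\big\rceil .$$
Let $J$ be the largest integer with $B^J\le T_0$. Let $\ell=\lceil T_0/B^J\rceil\le B$ and $T=\ell B^J$. Then $T_0\le T\le2T_0$, so
$$\gamma^T\le\varepsilon/2,\qquad T/H\le2\ln(6/\varepsilon),\qquad J\le\log_2T_0 .$$
Split $[0,T)$ recursively into $B$ equal intervals. This gives a tree of depth $J$ whose leaves have length $\ell$.

**Labels:** Given a stream of source reward values, we assign a random label $Z_v$ to each node $v$, from the leaves upwards. The label of a leaf is the string of rewards in its interval. For an internal node $v$, let $F_v$ be the vector of its children's labels. We draw $Z_v$ from a kernel $\kappa_v(\cdot\mid F_v)$, using fresh randomness.

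The kernels are defined recursively, by applying this procedure to the true source. Let $G_v\in S_1^{B+1}$ list the source states at the $B+1$ endpoints of the children of $v$. Then:

- $\nu_v$ is the law of $F_v$ under the source;
- $\kappa_v$ is the conditional law of $G_v$ given $F_v$, defined arbitrarily on values of probability zero.

So a label is a posterior sample of the boundary states. Once the kernels are fixed, they can be applied to a stream of any origin.

LEMMA 2.1. *If $F_v$ has law $\nu_v$, then its $B$ entries are conditionally independent given $Z_v$.*

*Proof.* The pair $(F_v,Z_v)$ has the law that $(F_v,G_v)$ has under the source. Given $G_v$, the Markov property makes the rewards in different children independent. Each child's label depends only on that child's rewards and its own randomness. ∎

Write $\nu_v(\cdot\mid z)$ for this conditional product law. Call a labelled random stream *regular* if, for every internal node $v$:

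1. $F_v$ has law $\nu_v$;
2. the mutual information between $F_v$ and the collection of labels of all nodes lying entirely before $v$ is at most $K$.

The source stream is regular. Indeed, $F_v$ is independent of the earlier labels given the source state at the start of $v$, and that state has entropy at most $\ln n$.

LEMMA 2.2. *If $J\ge1$, any two regular streams $x,x'$ can be coupled so that $\sum_{i<T}w_i\Pr(x_i\ne x'_i)\le\varepsilon/2$.*

*Proof.* To *decode* a label $z$ at an internal node $v$, draw children's labels from $\nu_v(\cdot\mid z)$ and decode each of them independently. A leaf label decodes to itself.

Fix a regular stream, and let $Z^j$ be its row of labels at depth $j$. Let $Q_j$ be the law of the stream obtained by decoding that row. Then $Q_J$ is the law of the stream itself. By condition 1 at the root, $Q_0$ is the same for all regular streams. It therefore suffices to couple $Q_j$ with $Q_{j+1}$ at cost $\varepsilon/(4J)$.

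The row $Z^{j+1}$ is the concatenation of the vectors $F_v$ over the $B^j$ nodes of depth $j$. Compare its conditional law given $Z^j$ with
$$\Pi=\bigotimes_v\nu_v(\cdot\mid Z_v).$$
By Lemma 2.1, $\Pi$ is a product over all $B^{j+1}$ nodes of depth $j+1$. By condition 1, the expected divergence from $\Pi$ is
$$\begin{aligned}
\sum_v\mathrm{Ent}(F_v\mid Z_v)-\mathrm{Ent}(Z^{j+1}\mid Z^j)
&\le\sum_v\mathrm{Ent}(F_v,Z_v)-\mathrm{Ent}(Z^{j+1},Z^j)\\
&=\sum_v I\big(F_v,Z_v\,;\,(F_u,Z_u)_{u<v}\big)\\
&\le B^jK .
\end{aligned}$$
The first line is subadditivity of $\mathrm{Ent}(Z^j)$. The second is the chain rule, with the nodes of depth $j$ in time order. The third is condition 2, since $Z_v$ is drawn from $F_v$ with fresh randomness.

For each value of $Z^j$, couple the true row $Z^{j+1}$ with a sample from $\Pi$, using (2). Wherever the two labels of a node agree, decode them identically. Disagreement at a node $c$ costs at most $w_c=\sum_{i\in c}w_i$. We have
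$$\sum_cw_c^2\le\max_cw_c\le \frac{T}{HB^{j+1}} .$$
By the Cauchy–Schwarz and Jensen inequalities, the expected cost is at most
$$\sqrt{\frac{T}{HB^{j+1}}\cdot\frac{B^jK}{2}}\le\sqrt{\frac{K\ln(6/\varepsilon)}{B}}\le\frac{\varepsilon}{4J}.\qquad∎$$

**The sketch:** Labels can be computed online. Before step $i$ it is enough to keep the rewards seen so far in the current leaf and, for each ancestor of that leaf, the labels of its completed children. Call this record $C_i$. For each $i$ it takes at most $n^{(J+1)B(B+1)}$ values. It is updated by a known kernel $U_i(C_{i+1}\mid C_i,x_i)$. Let $\mu_i$ be the law of $(C_i,x_i)$ under the source.

**The linear program:** For $i<T$, introduce variables $f_i(C,t,b,t',x)\ge0$. Each represents the probability that the sketch is $C$, the agent plays $b$ in $t$, the target moves to $t'$, and $x$ is written. A dot denotes summation over an argument. The constraints are
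$$\begin{aligned}
f_i(C,t,b,t',\cdot)&=P_2(t,b)(t')\,f_i(C,t,b,\cdot,\cdot), &&(3)\\
f_{i+1}(C',t',\cdot,\cdot,\cdot)&=\sum_{C,x}f_i(C,\cdot,\cdot,t',x)\,U_i(C'\mid C,x)\quad(i<T-1), &&(4)\\
f_i(C,\cdot,\cdot,\cdot,x)&=\mu_i(C,x), &&(5)
\end{aligned}$$
with $f_0$ supported on the empty sketch and on $t=t_0$. Let $\hat d$ be the minimum of
$$\sum_{i<T}w_i\sum_{t,b,x}f_i(\cdot,t,b,\cdot,x)\,|x-R_2(t,b)| .$$

**The bound $\hat d\le\delta$:** Take any emulator, run the sketch on its fictitious stream, and let $f_i$ be the resulting probabilities. Constraint (3) holds because $C_i$ is determined before the transition. Constraint (4) describes the update. Constraint (5) holds because the stream has law $p$. The objective is at most the emulator's cost.

**The policy:** Take an optimal $f$. At time $i$, with sketch $C$ and state $t$, the policy $\hat\sigma$ draws $b$ with probability proportional to $f_i(C,t,b,\cdot,\cdot)$. After observing $t'$, it draws $x_i$ with probability proportional to $f_i(C,t,b,t',x_i)$ and updates the sketch. From time $T$ onwards it acts arbitrarily.

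By (3), (4) and induction, this process has marginals $f_i$. Hence the expected weighted difference between its real and fictitious rewards before time $T$ is $\hat d$.

We claim that the fictitious stream is regular. Let an internal node $v$ have first step $a$ and last step $e$. The record $C_e$ contains $C_a$. The vector $F_v$ is produced from $(C_e,x_e)$ by fixed kernels. So by (5), the pair $(C_a,F_v)$ has the same law as under the source. This gives condition 1, and also $I(F_v;C_a)\le\ln n$. Under $\hat\sigma$, the future is independent of the past given $(C_a,t_a)$. Therefore
$$I(F_v;\text{earlier labels})\le I(F_v;C_a,t_a)\le\ln n+\ln N=K,$$
which is condition 2.

By Lemma 2.2, the fictitious stream can be coupled with the source before time $T$ at cost $\varepsilon/2$. If $J=0$, constraint (5) at the last step makes the two laws equal. Times from $T$ onwards contribute at most $\gamma^T\le\varepsilon/2$. The triangle inequality gives $\mathrm{Loss}(\hat\sigma)\le\hat d+\varepsilon$.

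**Running time:** For each node, tabulate the probability of each label and final source state, given each initial source state. Multiplying the children's tables with the law of the initial state gives the law of $(F_v,G_v)$. This yields $\kappa_v$, and then the parent's table. A forward pass over pairs (source state, sketch) gives the $\mu_i$.

In exact arithmetic, each level of the tree multiplies bit lengths by at most $(2n)^{O(B^2)}$. So the program can be built and solved in time $(2n)^{O((J+1)B^2)}$ times a polynomial in $T$ and the input length. Since $J=O(\Lambda)$ and $B=O(\Lambda^4/\varepsilon^2)$, the bounds on time and memory follow. ∎

### 2.3 Proof of Theorem 1.3

We reduce from the truth of quantified 3-CNF formulas. We may assume that each variable occurs at most five times, by giving each occurrence its own innermost existential copy and chaining the copies with equivalences.

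**A verifier that forgets its coins:** We use Shen's (1992) version of the interactive proof of Shamir (1992). It has a polynomial number $R$ of rounds, and we run it over a field of characteristic two with between $10R$ and $20R$ elements.

Each round concerns one variable, fixed in advance. The prover sends a univariate polynomial, which has degree at most five under our occurrence bound. The verifier checks it against the current claim, using at most the latest random element assigned to that variable. It then draws a new public element for the variable, and takes the polynomial's value there as the new claim. At the end, it compares the claim with the arithmetized formula, a product over clauses, evaluated at the latest elements. For a true formula, an honest prover is always accepted. For a false formula, any prover is accepted with probability at most $5R/(10R)=1/2$.

Apart from its old random elements, this verifier stores only counters and a constant number of field elements. Let it discard the old elements and ask the prover to repeat them when needed. Working one bit at a time, we obtain a machine with polynomially many configurations and the following behavior.

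- It runs for $L$ steps. In step $i$ the prover supplies a bit $b_i$, and then a fair public coin $c_i$ is tossed.
- Certain fixed steps are *recall steps*, each with a fixed index $j(i)<i$. The prover *lies* at such a step if $b_i\ne c_{j(i)}$.
- If the formula is true, some prover never lies and is always accepted.
- If it is false, every prover either lies or is rejected, with total probability at least $1/2$.

The last property follows from soundness, by replacing the prover's recalled bits with the true ones.

**The target:** After paying 0 at time 0, the target repeats the following episode forever. Choose $a$ with $2L\le2^a<4L$. In step $i$ the agent's action is $b_i$. The target then draws the coin $c_i$ and a uniform $a$-bit word $u_i$, and pays these $a+1$ bits as successive rewards. The first recall step with $u_i=0$, if there is one, is *audited*.

The episode ends with one more reward $z$, so its length is $E=L(a+1)+1$. The law of $z$ depends on a mode, chosen by a fair coin at the start of the episode.

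- *Verify mode.* The target runs the verifier. If step $i$ was audited, then $z=b_i$ with probability $1/L$, and $z$ is a fair bit otherwise. If there was no audit, $z$ is a fair bit on acceptance and $z=1$ on rejection.
- *Cancel mode.* The target draws a uniform index $h\in\{1,\dots,L\}$ at the start, and stores $c_h$ when it is tossed. If step $i$ was audited and $j(i)=h$, then $z=1-c_h$. In all other cases $z$ is a fair bit.

This MDP has polynomially many states, all fully visible to the agent. Under any policy, the rewards of an episode before $z$ are independent fair bits, and are independent of the mode and of $h$.

**True formulas:** Let the agent play the honest prover, and condition on the rewards before $z$. If there was no audit, $z$ is fair in both modes. If step $i$ was audited, $z=c_{j(i)}$ has probability $\frac12+\frac1{2L}$ in verify mode and $\frac12-\frac1{2L}$ in cancel mode. So $z$ is fair, the stream has law $p$, and $\delta=0$.

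**False formulas:** Define a guess $g$ from the rewards before $z$. Put $g=1-c_{j(i)}$ if step $i$ was audited, and $g=1$ if there was no audit. An audit is equally likely in the two modes. Hence, for every policy,
$$\Pr(z=g)-\frac12=\frac1{2L}\Pr{}_{\!V}(\text{a lie is audited})+\frac14\Pr{}_{\!V}(\text{no audit, and rejection}),$$
where $\Pr_V$ refers to verify mode.

Consider verify mode conditioned on there being no audit, an event of probability at least $1/2$. The words $u_i$ then act as private randomness for a prover. That prover is rejected with probability at least $1/4$, or lies with probability at least $1/4$.

In the first case, the last probability in the display is at least $1/8$. In the second case, note that $u_i$ is drawn after $b_i$. So the conditioned run has the same law, up to the choice of $b_i$, as a run with no audit before step $i$. Summing over recall steps gives
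$$\Pr{}_{\!V}(\text{a lie is audited})\ge\tfrac12\cdot2^{-a}\cdot\tfrac14\ge\frac1{32L}.$$
In both cases $\Pr(z=g)\ge\frac12+\beta$, with $\beta=1/(64L^2)$. Under the source this probability is exactly $\frac12$.

For (a), take $H=2E$. Under any coupling, the two streams differ during the first episode with probability at least $\beta$. A difference there costs at least $(1-\gamma)\gamma^E\ge1/(4E)$. So $\Delta\ge\beta/(4E)$, which is inverse polynomial.

For (b), the bias $\beta$ holds in each episode conditionally on the past. Over $m'$ episodes, test whether $z=g$ occurs more than $(1+\beta)m'/2$ times. By the Azuma–Hoeffding inequality, this test errs with probability at most $e^{-m'\beta^2/2}$ under either law. Taking $m'=2(m+1)/\beta^2$ finishes the proof. ∎

### 2.4 Proof of Theorem 1.4

The value $d_k$ is the optimal cost of a discounted control problem on pairs $(s,t)$, whose decisions are an option and a coupling. Any strategy for it gives a target policy: run the option, then sample the fictitious source block from the coupling, given the observed path. The source blocks concatenate to a stream of law $p$. Hence $\Delta\le d_k(s_0,t_0)$.

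**Two estimates for one block:** Let $W$ be the Kantorovich distance for the cost $\sum_{i<k}w_i|x_i-y_i|$. Cut the block into segments of $\tau$ steps, with total weights $V_1\ge V_2\ge\cdots$. Two copies of the source can be coupled to meet with probability at least $1/2$ in each $\tau$ steps. So the block laws $p',p''$ from any two initial distributions satisfy
$$W(p',p'')\le2\tau(1-\gamma).\tag{6}$$

Now reveal the source path one segment at a time. By the same coupling, the martingale increment of a 1-Lipschitz function at segment $a$ has range at most
$$V_a+V_{a+1}+\tfrac12V_{a+2}+\cdots\le3V_a .$$
By Hoeffding's lemma, the function's centered log moment generating function at $\lambda$ is at most $\frac98\lambda^2\sum_aV_a^2$. Also $\sum_aV_a^2\le\tau(1-\gamma)(1-\gamma^k)$. The variational formula for relative entropy and Kantorovich duality give, for every law $Q$ on blocks,
$$W(Q,p')\le3\sqrt{\tfrac12\,\tau(1-\gamma)(1-\gamma^k)\,\mathrm{KL}(Q\,\|\,p')}.\tag{7}$$

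**Upper bound:** Take any policy $\sigma$ and any coupling of its trajectory with the source. Conditioned on $t_{jk}=t$, the behavior of $\sigma$ in block $j$ is a $k$-step option $o_{j,t}$. Playing these options reproduces the law of each $t_{jk}$.

Let $p_j$ be the law of source block $j$, and $p_{j,t}$ its law given $t_{jk}=t$. The given coupling, conditioned on this event, couples $o_{j,t}$ with $p_{j,t}$. The average of $\mathrm{KL}(p_{j,t}\|p_j)$ over $t$ is a mutual information, so it is at most $\ln N$.

In the pair state $(s,t)$, use $o_{j,t}$ and glue three couplings: the conditioned one, one from $p_{j,t}$ to $p_j$ given by (7), and one from $p_j$ to the block law started at $s$ given by (6). Block 0 needs no correction. By Jensen's inequality, the total extra cost is at most
$$\frac{\gamma^k}{1-\gamma^k}\Big[3\sqrt{\tfrac12\tau(1-\gamma)(1-\gamma^k)\ln N}+2\tau(1-\gamma)\Big].$$
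The stated bound follows from $1-\gamma^k\ge k(1-\gamma)\gamma^k$.

**Computation:** Round the rewards to a grid of spacing $\varepsilon/8$, and take $k=O(\tau\varepsilon^{-2}\log 2N)$. Only the reward strings and final states of the two blocks affect the cost. Their achievable laws in the target are described by flows on pairs (reward prefix, state), and the coupling constraints are linear. Scale the variables of each pair $(s,t)$ by its discounted occupancy, and add flow conservation between pairs. This gives one linear program for an optimal strategy. Its size is $(2/\varepsilon)^{O(k)}$ times a polynomial in the input length.

**Lower bound:** Let the source pay a bit that is redrawn uniformly with probability $1/\tau$ at each step. It mixes in $\tau$ steps. Put $m=\lfloor\frac18\log_2N\rfloor$, and cut each block of $k$ steps into $m$ nearly equal pieces. For large $C$, the number $m$ is large and every piece has length at least $\tau$. Let $S_a$ be the sum of the rewards in piece $a$, each centered by subtracting $1/2$.

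The target has one action and the same reward law as the source, so $\Delta=0$. On entering each block after the first, it draws in advance the last bit of every piece and the sign $\xi_a$ of every $S_a$. It then pays rewards from the corresponding conditional law. For this it also stores the position, the current bit and the running sum, so it needs at most $6k^24^m\le N$ states.

A piece of length $l\ge\tau$ has
$$\mathbb ES_a^2=\tfrac14\sum_{i,j\le l}(1-1/\tau)^{|i-j|}=\Omega(\tau l).$$
The martingale bound above, with unit weights, together with $|\mathbb ES_a|\le\tau/2$, gives $\mathbb ES_a^4=O(\tau^2l^2)$. Hölder's inequality then gives $\mathbb E|S_a|=\Omega(\sqrt{\tau l})$.

At the start of a block, the signs are determined by the target state. The function $\sum_a\xi_aS_a$ is 1-Lipschitz for the unweighted Hamming distance. In the target it equals $\sum_a|S_a|$. In the source its mean is at most $\tau/2$, from either initial state. So every strategy incurs $\Omega(\sqrt{\tau km})-\tau/2=\Omega(\sqrt{\tau km})$ expected mismatches in the second block. Choose $\gamma^k=1/2$. Each step of that block then has weight at least $1/(8k)$, so $d_k(s_0,t_0)=\Omega(\sqrt{\tau m/k})$. ∎

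## 3. CONCLUSIONS AND FUTURE WORK

For a fixed source policy and known finite models, a transfer guarantee need not miss lossless transfers. Up to any fixed additive error, one linear program of quasi-polynomial size finds them all and competes with every online coupling. Polynomial dependence on the accuracy is impossible unless P = PSPACE. For mixing sources, options of length $O(\tau\log(2N)/\varepsilon^2)$ come within $\varepsilon$ of the least possible loss.

Theorem 1.2 competes with $\delta$. When $0<\Delta<\delta$ and the source mixes slowly, we have not shown that loss $\Delta+\varepsilon$ can be reached in quasi-polynomial time. We also do not know whether polynomial time suffices for general sources at fixed $\varepsilon$. The exponents obtained here are too large for direct use, so smaller or learned sketches deserve study. Another open direction is a single adapter that serves all source policies at once.
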